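\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Cl}{\mathscr{C}}
\newcommand{\Sy}{\mathscr{S}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\tr}{\operatorname{tr}}

\title{Nonstationary synchrony forces cluster-input-equivalence in strongly connected, nondegenerate FitzHugh--Nagumo networks at all but finitely many coupling strengths}
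\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sufficient conditions for cluster synchronization start from the cluster-input-equivalence condition, which makes a synchronization manifold invariant. It is much less clear that the condition is necessary, because a trajectory can lie in a manifold that is not invariant, and converses proved for generic vector fields do not apply to a prescribed model. We prove a converse for diffusively-coupled, heterogeneous FitzHugh--Nagumo neurons. Fix any strongly connected weighted graph and any neuron parameters that avoid three explicit degeneracies. Then, for all but finitely many values of the coupling strength, the clusters of every nonconstant solution satisfy cluster-input-equivalence. Outside a countable set of values, the states of distinct clusters are even algebraically independent. Under the same hypotheses, and again with finitely many exceptional strengths, the voltage of one neuron along a nonconstant solution determines the quotient network, and every exact phase-shift relation comes from a symmetry of that quotient. For undirected graphs with sufficiently strong, nonexceptional coupling, we determine exactly which neurons synchronize along solutions that do not come to rest. A periodic example shows that exceptional coupling strengths do occur.
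\end{abstract}

\section{Introduction}

Networks of oscillators often divide into groups whose members move in unison while the groups themselves do not. This behavior is known as cluster synchronization. In neuronal networks it raises two opposite questions: which clusters can a given wiring support, and what does an observed cluster reveal about the wiring?

The standard answer to the first question is combinatorial. Suppose that the nodes in each cluster have the same dynamics and receive the same total weight from every other cluster. Then the corresponding synchronization manifold is invariant. This is the cluster-input-equivalence condition of \cite{Belykh}, the diffusive counterpart of the balanced colorings of \cite{SGP,GST}. Taking it as a hypothesis, Aminzare, Dey, Davison and Leonard \cite{ADDL} used contraction theory to show that the manifold attracts all solutions when the coupling is strong enough, and obtained explicit thresholds for FitzHugh--Nagumo (FN) neurons. They also describe the condition as necessary, and illustrate this with a simulation. Its necessity is a working premise elsewhere in the study of neuronal clusters, for example in \cite{Lodi}.

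The condition is indeed necessary for the \emph{entire} manifold to be invariant, and invariant subspaces of weighted networks are well understood \cite{AD,NeSS,NiSS}. Synchronization, however, only requires the manifold to contain a limit cycle or some other limit set. Two identical neurons with inequivalent inputs stay synchronized on any trajectory along which their synaptic currents happen to agree. To exclude this, one has to rule out a linear relation among the components of an arbitrary solution of a nonlinear system of arbitrary dimension.

This difficulty is the subject of the rigid synchrony, rigid phase and full oscillation conjectures of coupled cell theory; see \cite{Stewart} for their history. Golubitsky, Romano and Wang \cite{GRW1,GRW2} established them for hyperbolic periodic orbits in a broad class of networks, and Stewart \cite{Stewart} for all networks under a stronger hyperbolicity hypothesis. Joly \cite{Joly} proved generic observability from one cell in fully inhomogeneous, strongly connected networks. Joly and Percie du Sert \cite{JP} showed that the synchrony patterns of a generic admissible vector field are balanced. In all of this work the vector field is free to vary in an infinite-dimensional space. The perturbations involved destroy both the neuron model and the linearity of the coupling, so no conclusion follows for an FN network.

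In this paper we keep the model, its parameters and the edge weights fixed. We assume only strong connectivity and an explicit nondegeneracy condition, which the parameters in all the examples of \cite{ADDL} satisfy. We prove that, for all but finitely many coupling strengths $\gamma$, every nonconstant solution has cluster-input-equivalent clusters. No periodicity, hyperbolicity or stability is required. For all but countably many $\gamma$ we prove more: every polynomial relation along such a solution is a consequence of its synchrony. The exceptional values depend on the network, and we do not compute them. We do show that they are algebraic over the data of the network and that they can occur.

The proof is algebraic. An unexplained relation that appears for infinitely many $\gamma$ produces a family of invariant complex varieties, which we follow to $\gamma=0$. Specialization of invariant varieties is familiar from the theory of algebraic foliations \cite{CP}. Here it meets two obstacles: the family could escape to infinity, and distinct clusters could merge in the limit. We overcome the first with a Lyapunov function for the complexified network, and the second with an analysis of infinitesimal phase lags. For the isolated neuron we use the Puiseux series method with which Demina \cite{Demina} classified invariant curves of Li\'enard systems. Earlier results in the same spirit include the nonalgebraicity of the van der Pol cycle \cite{Odani}, the strong minimality theorems of \cite{FJMN}, and the algebraic independence of first Painlev\'e transcendents \cite{Nishioka}.

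Section~\ref{sec:review} introduces the model and the algebraic background. Section~\ref{sec:main} states and proves the main result. Section~\ref{sec:reduction} shows how one neuron determines the quotient network. Section~\ref{sec:application} treats asymptotic synchronization and gives examples that mark the limits of the theorem.

\section{Clusters and Invariant Varieties: Review}
\label{sec:review}

We study $N$ neurons with states $X_i=(y_i,z_i)^T$ and dynamics
\begin{equation}\label{FN}
\begin{aligned}
\dot y_i&=y_i-\frac{y_i^3}{3}-z_i+I_i+\gamma\sum_{j=1}^N\gamma_{ij}(y_j-y_i),\\
\dot z_i&=\epsilon_i(y_i-b_iz_i).
\end{aligned}
\end{equation}
Here $\epsilon_i,b_i>0$ and $I_i\in\R$. This is the model of \cite{ADDL}, with the constant $a^i$ of that paper absorbed into $I_i$. We call $(\epsilon_i,b_i,I_i)$ the \emph{type} of neuron $i$, and set $\beta_i=\epsilon_ib_i$. The weights $\gamma_{ij}\ge0$ define a graph $\G$, which may be directed. Its Laplacian is given by $(\Lap\theta)_i=\sum_j\gamma_{ij}(\theta_i-\theta_j)$. We write $\K$ for the field generated over $\mathbb Q$ by the types and the weights.

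Let $F_i$ denote the vector field of the isolated neuron $i$, and let $\ev=(1,0)^T$. For an isolated neuron, $z=y-y^3/3+I-\dot y$, and therefore
\begin{equation}\label{second}
(\partial+\beta)\frac{y^3}{3}+\ddot y+(\beta-1)\dot y+(\epsilon-\beta)y=\beta I .
\end{equation}
Both $\partial$ and the dot denote the time derivative. Solutions of Equation~\eqref{FN} are analytic in time. Unless called real, they may take complex values.

\begin{definition}[Cluster-input-equivalence \cite{Belykh,ADDL}]
A partition $\pi=\{\Cl_1,\dots,\Cl_n\}$ of the nodes is \emph{cluster-input-equivalent} (CIE) if the nodes of each cluster have the same type and, for all $r\ne s$, the sum
\[
\eta_{is}:=\sum_{j\in\Cl_s}\gamma_{ij}
\]
has the same value $\eta_{\Cl_r\Cl_s}$ for every $i\in\Cl_r$. Clusters with one node are allowed.
\end{definition}

The condition on the weights says that $\Lap$ preserves the space $E_\pi$ of vectors that are constant on clusters.

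\begin{definition}[Synchronization manifold and pattern]
For a partition $\pi$, let $\Sy_\pi\subset\C^{2N}$ be the subspace on which $X_i=X_j$ whenever $i$ and $j$ share a cluster. The \emph{pattern} of a solution is the partition in which $i$ and $j$ share a cluster if and only if $y_i(t)=y_j(t)$ for all $t$.
\end{definition}

A polynomial vector field defines a derivation $\partial$ of the polynomial ring. An algebraic set is \emph{invariant} if its ideal is stable under $\partial$, or equivalently if the local flow in complex time preserves it.

\begin{proposition}[Seidenberg \cite{Seid66,Seid67}]\label{prop:seid}
The zero set of a $\partial$-stable ideal is invariant, and so is each of its irreducible components. A $\C$-linear derivation of a finitely generated integral domain over $\C$, extended to the fraction field, maps the integral closure of the domain into itself.
\end{proposition}

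All differential fields below contain $\C$, on which the derivation vanishes. We use the following standard facts \cite{vdPS}.

\begin{proposition}\label{prop:diff}
A derivation extends uniquely to an algebraic extension, and the extended derivation commutes with conjugation. Elements of a differential field are linearly dependent over its field of constants if and only if their Wronskian vanishes.
\end{proposition}

Finally, Puiseux series over an algebraically closed field of characteristic zero form an algebraically closed field. For a series $\phi$ in descending powers of $y$, we write $\deg\phi$ for its largest exponent, and $\phi=O(y^q)$ if $\deg\phi\le q$.

\section{Main Result: Necessity of Cluster-Input-Equivalence}
\label{sec:main}

\begin{assumption}\label{ass}
The graph $\G$ is strongly connected, and the types are \emph{nondegenerate} in the following sense.
\begin{enumerate}
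\item[(N1)] For every $i$, $\ \frac23b_i+\frac29b_i^2\epsilon_i\notin\{1,4,7,10,\dots\}$.
\item[(N2)] For every $i$, $\ 9I_i^2\ne4(1-1/b_i)^3$.
\item[(N3)] For all $i,j$, including $i=j$, $\ (\epsilon_i,b_i,I_i)\ne(\epsilon_j,b_j,-I_j)$.
\end{enumerate}
\end{assumption}

Condition (N2) says that the cubic $y^3/3+(1/b_i-1)y-I_i$ has simple roots. Equivalently, the Jacobian of $F_i$ is invertible at each complex equilibrium. Condition (N3) removes the symmetry $(y,z,I)\mapsto(-y,-z,-I)$. In the usual range $0<b_i\le1$, $0<\epsilon_i\le1$, condition (N1) is automatic and (N2) follows from (N3). In that range it is enough, for instance, that all $I_i$ be positive.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there are a finite set $\Gamma$ and a countable set $\Gamma'\supset\Gamma$, both consisting of numbers algebraic over $\K$, with the following properties. Let $X(t)$ be any nonconstant solution of Equation~\eqref{FN}, and let $\pi$ be its pattern.
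\begin{enumerate}
\item[(a)] If $\gamma\notin\Gamma$, then $\pi$ is CIE, the solution lies in $\Sy_\pi$, and none of the voltages $y_i$ is constant.
\item[(b)] If $\gamma\notin\Gamma'$, then the solution is Zariski dense in $\Sy_\pi$. That is, the functions $y_i(t),z_i(t)$, with one index $i$ taken from each cluster, are algebraically independent over $\C$.
\end{enumerate}
\end{theorem}

\begin{remark}
For a transcendental $\gamma$, both conclusions hold at once for all networks with rational data that satisfy Assumption~\ref{ass}, whatever their size. Constant solutions must be excluded: two coupled neurons that differ only in $\epsilon$ share an equilibrium for every $\gamma$. Examples~\ref{ex:mirror} and~\ref{ex:exceptional} show that neither (N3) nor the set $\Gamma$ can be dropped.
\end{remark}

We deduce Theorem~\ref{thm:main} from a classification of invariant varieties. Regard Equation~\eqref{FN}, together with $\dot\gamma=0$, as a vector field on $\C^{2N}\times\C$.

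\begin{theorem}\label{thm:var}
Under Assumption~\ref{ass}, let $\Z\subset\C^{2N}\times\C$ be an irreducible invariant algebraic set on which $\gamma$ is not constant and the vector field is not identically zero. Then $\Z=\Sy_\pi\times\C$ for a CIE partition $\pi$.
\end{theorem}

The proof rests on five lemmas, in all of which Assumption~\ref{ass} is in force. The first prevents escape to infinity. The other four describe uncoupled neurons whose types occur in the network.

\begin{lemma}\label{lem:ball}
There is a closed ball $B\subset\C^{2N}$ such that, for every complex $\gamma$ with $|\gamma|\le1$, every nonempty invariant algebraic set of Equation~\eqref{FN} meets $B$.
\end{lemma}

\begin{proof}
Write Equation~\eqref{FN} as $\dot X=v(X)$. Let $\Omega=\{\omega\in\C:|\omega|=1,\ |\omega-1|\le1/4\}$. We first construct a function that decreases, outside a ball, along all the flows $dX/d\tau=\omega v(X)$ with $\tau$ real and $\omega\in\Omega$.

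Choose a smooth $\psi:\C\to\R$ with $\psi(re^{i\varphi})=r^{-1}\cos2\varphi$ for $r\ge1$. Both $\psi$ and its real differential $D\psi$ are bounded. For $r\ge1$ we have $|D\psi|\le2r^{-2}$ and
\[
D\psi(y)[-y^3/3]=\frac r3\left(\cos^22\varphi+2\sin^22\varphi\right)\ge\frac r3 .
\]
Hence $D\psi(y)[-\omega y^3/3]\ge|y|/6-C$ for all $y\in\C$ and $\omega\in\Omega$. For $s\ge1$, the function $\psi_s(y)=s^{-1}\psi(y/s)$ therefore satisfies
\[
|D\psi_s|\le Cs^{-2},\qquad D\psi_s(y)[-\omega y^3/3]\ge|y|/6-Cs .
\]
Define
\[
V(X)=\sum_{i=1}^N\left(\frac{1}{\epsilon_i}\sqrt{1+|z_i|^2}-18\,\psi_s(y_i)\right).
\]
The derivative of the first term in the bracket is at most $|y_i|-\frac34b_i(|z_i|-1)$. Since $\dot y_i+y_i^3/3$ is affine in $X$,
\[
\frac{dV}{d\tau}\le-\sum_i\left(2|y_i|+\tfrac34b_i|z_i|\right)+C_1s^{-2}\|X\|_1+C_1s,
\]
where $C_1$ is independent of $s$, $\omega$ and $\gamma$. Fix $s$ large. Then $dV/d\tau<0$ outside a ball $B$ that depends on neither $\omega$ nor $\gamma$.

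Suppose that a nonempty invariant algebraic set $Z$ misses $B$. For large $M$, let $(y^M,z^M)$ minimize $V$ on $Z\cap\{\|y\|_\infty\le M\}$. Because $\psi_s$ is bounded, the minimum is attained and $z^M$ is bounded uniformly in $M$. Along a sequence $M\to\infty$, the vectors $y^M/M$ converge to some $a\in\C^N$. In the variables $\hat y=y/M$ and $\hat\tau=M^2\tau$, the flow reads
\[
\frac{d\hat y_i}{d\hat\tau}=-\omega\frac{\hat y_i^3}{3}+O(M^{-2}),\qquad \frac{dz_i}{d\hat\tau}=O(M^{-1}),
\]
uniformly for bounded $(\hat y,z)$. Choose $\omega\in\Omega$ so that no $\omega a_i^2$ is a negative real number. The limiting solution $\hat y_i=a_i(1+\frac23\omega a_i^2\hat\tau)^{-1/2}$ then exists for all $\hat\tau\ge0$, and satisfies $\|\hat y(T)\|_\infty<1/2$ for some $T>0$. By continuous dependence, for large $M$ in the sequence the trajectory from $(y^M,z^M)$ exists until $\hat\tau=T$ and ends at a point with $\|y\|_\infty<M$. It stays in $Z$, so $V$ strictly decreases along it. This contradicts minimality.
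\end{proof}

The two kinds of branches in the next proof are those found in \cite{Demina}. We need them over an arbitrary differential field.

\begin{lemma}\label{lem:minimal}
Let $(y,z)$ solve the equations of an isolated neuron in a differential extension of a differential field $k$. Then the transcendence degree of $k(y,z)$ over $k$ is not $1$.
\end{lemma}

\begin{proof}
We may take $k$ algebraically closed. Suppose that the transcendence degree is $1$. If $y\in k$, then $z=y-y^3/3+I-\dot y\in k$. So $y$ is transcendental over $k$, and $z$ is algebraic over $k(y)$. Consider a Puiseux expansion of $z$ in $x=y-c$, where $c\in k$, or in descending powers of $x=y$. By Proposition~\ref{prop:diff}, it satisfies
\begin{equation}\label{branch}
z^\partial+\dot x\,\frac{dz}{dx}=\epsilon y-\beta z,
\end{equation}
where $z^\partial$ is obtained by differentiating the coefficients.

At a finite point, $\dot x=y-y^3/3+I-z-\dot c$. If $z$ had a pole of order $q>0$, then $\dot x\,dz/dx$ would have a pole of order $2q+1$, which no other term could cancel. So no branch has a finite pole, and the sum of the conjugates of $z$ over $k(y)$ is a polynomial in $y$.

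At infinity, put $w=\dot y=y-y^3/3+I-z$. If $\deg z\le0$, then Equation~\eqref{branch} gives $dz/dy=-3\epsilon y^{-2}+O(y^{-3})$. The coefficient of $y^{-1}$ in such a branch is $3\epsilon$.

If $q=\deg z>0$, then Equation~\eqref{branch} gives $\deg w\le\max(1,2-q)$. This forces $q=3$, and hence $\deg w\le1$. In terms of $w$, the equation becomes
\begin{equation}\label{slow}
w=y^{-2}\left(-\frac{\beta}{3}y^3+(\beta-\epsilon)y+\beta I+(1-\beta)w-w^\partial-w\frac{dw}{dy}\right).
\end{equation}
The right side maps series of degree at most $1$ to series of degree at most $1$, and lowers the degree of a difference by at least $2$. Thus Equation~\eqref{slow} has exactly one solution of degree at most $1$. Iteration shows that this \emph{slow series} lies in $\C((1/y))$ and begins
\begin{equation}\label{slowseries}
w=-\frac\beta3y+\left(\frac{2\beta}{3}+\frac{2\beta^2}{9}-\epsilon\right)y^{-1}+O(y^{-2}).
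\end{equation}

Conjugates have distinct expansions. So there are $m\ge0$ branches of the first kind and $m'\in\{0,1\}$ of the second, with $m+m'\ge1$. The coefficient of $y^{-1}$ in their sum vanishes:
\[
3\epsilon m+m'\left(\epsilon-\frac{2\beta}{3}-\frac{2\beta^2}{9}\right)=0 .
\]
This is impossible if $m'=0$. If $m'=1$, it gives $\frac23b+\frac29b^2\epsilon=3m+1$, contrary to (N1).
\end{proof}

For $n\ge1$ uncoupled neurons, with repeated types allowed, let $R=\C[X_1,\dots,X_n]$ be the polynomial ring with derivation $\dot X_k=F_k(X_k)$. Let $Q$ be its fraction field and $Q^{\rm alg}$ an algebraic closure.

\begin{lemma}\label{lem:darboux}
\begin{enumerate}
\item[(a)] If $0\ne h\in Q^{\rm alg}$ and $\dot h/h\in R$, then $h\in\C$. In particular, the field of constants of $Q^{\rm alg}$ is $\C$.
\item[(b)] If a linear system $\dot u=Au+f$, where $A$ and $f$ have entries in $R$, has a solution over $Q^{\rm alg}$, then it has a solution over $R$.
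\end{enumerate}
\end{lemma}

\begin{proof}
No irreducible $P\in R$ divides $\dot P$. Otherwise, assuming that $P$ involves $X_n$, the fraction field of $R/(P)$ would be a differential field of transcendence degree $1$ over $\C(X_1,\dots,X_{n-1})$, contrary to Lemma~\ref{lem:minimal}. Consequently, if $H\in Q$ has nonzero order $m$ along $P$, then $\dot H$ has order exactly $m-1$. This proves (a) for $h\in Q$.

For general $h$, all conjugates of $h$ have the same logarithmic derivative. Applying the rational case to the norm of $h$ gives $\dot h=0$. Applying it to the nonzero coefficients of the minimal polynomial of $h$ gives $h\in\C$.

For (b), the average of the conjugates of a solution is a rational solution $u$. If the largest order of a pole of its entries along some $P$ were $m\ge1$, then $\dot u$ would have a pole of order $m+1$, whereas $Au+f$ would not.
\end{proof}

\begin{lemma}\label{lem:indep}
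Let $X_1,\dots,X_n$ be pairwise distinct solutions of isolated neuron equations in a differential field, none of them in $\C^2$. Then their $2n$ coordinates are algebraically independent over $\C$.
\end{lemma}

\begin{proof}
The case $n=1$ is Lemma~\ref{lem:minimal} with $k=\C$. Take a counterexample with $n\ge2$ minimal. Any $n-1$ of the solutions are independent and, by Lemma~\ref{lem:minimal}, the remaining one is algebraic over them. Regard $X_n$ as an algebraic function of $X_1,\dots,X_{n-1}$, and let $A$ be its $2\times2$ Jacobian with respect to $X_1$. Since $X_2,\dots,X_n$ are independent, $h=\det A\ne0$. Differentiating the equation of $X_n$ with respect to $X_1$ gives $\dot A=J_nA-AJ_1$, where $J_k$ is the Jacobian of $F_k$ at $X_k$. Therefore
\begin{equation}\label{hlog}
\dot h/h=\tr J_n-\tr J_1=y_1^2-y_n^2+\beta_1-\beta_n .
\end{equation}
If $n\ge3$, the right side is a nonzero polynomial in the independent variables $X_1,X_3,\dots,X_n$, over which $h$ is algebraic. This contradicts Lemma~\ref{lem:darboux}(a).

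So $n=2$. The field $\C(X_1,X_2)$ is generated over $\C(X_1)$ by $y_2$. Let $d$ be its degree, and let $U\in\C(X_1)$ be the trace of $y_2$. We claim that
\begin{equation}\label{trace}
U=c_0+c_1y_1+c_2z_1,\qquad c_0,c_1,c_2\in\C .
\end{equation}
Near a generic point of an irreducible curve in the projective plane, take coordinates $(s,x)$ in which the curve is $x=0$. Each branch of $h$ has the form $x^qh_0(s,x^{1/e})$, with $h_0$ holomorphic and nonvanishing. Thus $|\dot h/h|\le C(|\dot s|+|\dot x/x|)$. For an affine curve, Equation~\eqref{hlog} gives $|y_2|\le C|x|^{-1/2}$ on every branch, so the rational function $U$ has no pole there. For the line at infinity, take $x=1/y_1$ and $s=z_1/y_1$. Then $|\dot s|+|\dot x/x|\le C|x|^{-2}$, so $|y_2|\le C|x|^{-1}$. Hence $U$ is a polynomial of degree at most $1$, as claimed.

Next, let $w(y)$ be the slow series of neuron $1$, and equip the Puiseux series at $y=\infty$ with the derivation $w\,d/dy$. The pair $(y,\ y-y^3/3+I_1-w)$ solves the equations of neuron $1$. By the case $n=1$, it defines a differential embedding of $\C(X_1)$. This embedding extends in $d$ ways to $\C(X_1,X_2)$, and the images $Y$ of $y_2$ are distinct. By Equation~\eqref{slowseries},
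\[
\partial y^q=-\tfrac13\beta_1q\,y^q+O(y^{q-2}).
\]
In particular the derivation does not raise degrees, so $\dot h/h=O(1)$. Equation~\eqref{hlog} now gives
\[
Y=\pm y+O(y^{-1}).
\]
Each $Y$ satisfies Equation~\eqref{second} for neuron $2$, and the coefficient of $y^3$ in that equation shows that $\beta_2=\beta_1=:\beta$.

Two different images cannot have the same sign. Indeed, their difference would have a leading term $cy^q$ with $q\le-1$. Subtracting their equations would leave the term $\frac13c\beta(1-q)y^{q+2}$ uncancelled. Hence $d\le2$.

Since $z_1$ has degree $3$ in this embedding, Equation~\eqref{trace} gives $U=0$ if $d=2$, and $U=\pm y_1$ if $d=1$. If $d=2$, both $Y$ and $-Y$ satisfy Equation~\eqref{second}, so $I_2=0$, contrary to (N3). If $d=1$, then $y_2=\pm y_1$. Comparing the two instances of Equation~\eqref{second} gives $\epsilon_2=\epsilon_1$ and $I_2=\pm I_1$, and hence $b_2=b_1$ and $X_2=\pm X_1$. The plus sign contradicts distinctness, and the minus sign contradicts (N3).
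\end{proof}

The last lemma says that a small synaptic input cannot be absorbed by an algebraic correction of the state.

\begin{lemma}\label{lem:linear}
Let $u\in(Q^{\rm alg})^2$ solve
\begin{equation}\label{variational}
\dot u=Ju+g\,\ev,\qquad J=\begin{pmatrix}1-Y^2&-1\\ \epsilon&-\beta\end{pmatrix},
\end{equation}
in one of two cases. In the \emph{moving case}, $Y=y_1$ and $(\epsilon,\beta)=(\epsilon_1,\beta_1)$. In the \emph{resting case}, $Y\in\C$ and $J$ is the Jacobian of an isolated neuron at an equilibrium. All coefficients $c,c_k,d_k$ below are complex numbers.
\begin{enumerate}
\item[(a)] If $g=0$, then $u\in\C\,\dot X_1$ in the moving case, and $u=0$ in the resting case.
\item[(b)] If $g=c+\sum_kd_ky_k$, then $d_k=0$ for all $k\ne1$ in the moving case, and for all $k$ in the resting case.
\item[(c)] In the moving case, if $g=\sum_kc_k\dot y_k$, then $c_k=0$ for all $k$.
\end{enumerate}
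\end{lemma}

\begin{proof}
(a) In the moving case $\dot X_1$ is a solution, so $h=\det(u,\dot X_1)$ satisfies $\dot h=(\tr J)h$. As $\tr J\ne0$, Lemma~\ref{lem:darboux}(a) gives $h=0$. Then $u=\theta\dot X_1$ with $\dot\theta=0$, so $\theta\in\C$. In the resting case, put $J$ in upper triangular form. The last nonzero entry $h$ of $u$ would satisfy $\dot h=\lambda h$, where $\lambda\ne0$ by (N2). This contradicts Lemma~\ref{lem:darboux}(a).

For (b) and (c), Lemma~\ref{lem:darboux}(b) allows us to assume $u=(\xi,\zeta)^T\in R^2$. Eliminating $\xi=(\dot\zeta+\beta\zeta)/\epsilon$ gives
\[
\mathcal M\zeta=\epsilon g,\qquad \mathcal M=\partial^2+p\,\partial+q,\qquad p=Y^2-1+\beta,\quad q=\beta(Y^2-1)+\epsilon .
\]
Fix an index $k$, different from $1$ in the moving case. Write $y=y_k$ and $z=z_k$, and let $R'$ be the polynomial ring in the remaining variables. Then $p,q\in R'$ and $\mathcal MR'\subset R'$. We claim that, for $\phi\in R$,
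\begin{equation}\label{claim}
\mathcal M\phi\in R'y+R'z+R'\quad\Longrightarrow\quad\phi\in R'.
\end{equation}
Give $y$ weight $1$, $z$ weight $-1$, and $R'$ weight $0$. The $R'$-linear derivation
\[
\partial_+=-\frac{y^3}{3}\frac{\partial}{\partial y}+\epsilon_ky\frac{\partial}{\partial z}
\]
raises weight by $2$, while $\partial-\partial_+$ does not raise weight. In the coordinates $y$ and $s=z-3\epsilon_k/y$, we have $\partial_+s=0$. The kernel of $\partial_+$ in $R$ is therefore $R'[s]\cap R=R'$. Its image consists of multiples of $y$.

To prove \eqref{claim}, subtract the part of $\phi$ that lies in $R'$, and suppose that the remainder has a nonzero component $\phi_0$ of highest weight. Then $\partial_+\phi_0$ is a nonzero multiple of $y$, and hence so is $\partial_+^2\phi_0$. The latter is the highest component of $\mathcal M\phi$, so it equals $ay$ with $0\ne a\in R'$. It follows that $\partial_+\phi_0-az/\epsilon_k\in R'$. Setting $y=0$ gives $az\in R'$, a contradiction.

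(b) By \eqref{claim}, $\zeta\in R'$. Hence $g\in R'$, that is, $d_k=0$.

(c) We have $\mathcal Mz=\epsilon_k\dot y+(p-\beta_k)(\epsilon_ky-\beta_kz)+qz$. So $\phi=\zeta-(\epsilon c_k/\epsilon_k)z$ satisfies
\[
\mathcal M\phi\in-\epsilon c_k(p-\beta_k)y+R'z+R'.
\]
By \eqref{claim}, $\phi\in R'$, and so $c_k(p-\beta_k)=0$. Since $p$ is nonconstant, $c_k=0$ and $\zeta\in R'$. This holds for every $k\ne1$. Thus $u$ is a polynomial in $X_1$ alone, and
\[
(Du)F_1=Ju+c_1\ev\ev^TF_1 .
\]
At a complex equilibrium of $F_1$ the matrix $J$ is invertible, so $u$ vanishes there. Differentiating at that point gives $(Du)J=J(Du)+c_1\ev\ev^TJ$. Multiplying on the right by $J^{-1}$ and taking traces gives $c_1=0$.
\end{proof}

\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:var}}

\medskip\noindent
\textbf{Step 1.} We pass to the limit $\gamma=0$.

By Chevalley's theorem, $\gamma$ takes all but finitely many values on $\Z$. Each fiber is invariant, so by Lemma~\ref{lem:ball} the fibers over small $\gamma\ne0$ all meet the same ball. Since $\Z$ is closed, it meets $\{\gamma=0\}$. Thus $\gamma$ is a nonzero nonunit in the coordinate ring $\C[\Z]$, and also in its integral closure, which is a finite $\C[\Z]$-module.

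Localize the integral closure at a prime that is minimal over $\gamma$. By Krull's theorem this gives a discrete valuation ring, and by Proposition~\ref{prop:seid} the ring is stable under $\partial$. Write $\gamma=a\varpi^\nu$, where $a$ is a unit, $\varpi$ is a uniformizer and $\nu\ge1$. Complete the ring and adjoin a root $a^{1/\nu}$. The latter extension is unramified, and it is stable under $\partial$ because $\partial a^{1/\nu}=a^{1/\nu}\dot a/(\nu a)$. We obtain a complete discrete valuation ring $\OO\supset\C[\Z]$ with a derivation and a uniformizer $\sigma=a^{1/\nu}\varpi$ such that
\[
\gamma=\sigma^\nu,\qquad\dot\sigma=0 .
\]
Let $\ord$ be the $\sigma$-adic order, and let a bar denote reduction modulo $\sigma$. The residue field $\OO/\sigma\OO$ is a differential field, in which the $\bar X_i$ solve the uncoupled equations. It is algebraic over $\C(\bar X_1,\dots,\bar X_N)$, and its transcendence degree over $\C$ is $\dim\Z-1$.

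Call node $i$ \emph{resting} if $\bar X_i\in\C^2$, and \emph{moving} otherwise. Group the moving nodes into classes $\Cl_1,\dots,\Cl_n$ according to the value of $\bar X_i$, and choose a representative $i_s\in\Cl_s$. By Lemma~\ref{lem:indep}, the $\bar X_{i_s}$ generate a polynomial ring $R$ as above, and the residue field lies in $Q^{\rm alg}$. In particular,
\begin{equation}\label{dim}
\dim\Z=2n+1 .
\end{equation}
Nodes in the same class have the same type, since their vector fields agree at a point with independent coordinates. Moreover $n\ge1$. Otherwise $\C[\Z]$ would be algebraic over $\C(\gamma)$, and the derivation would vanish on it.

\medskip\noindent
\textbf{Step 2.} We prove that no node is resting.

If some node rests, strong connectivity provides a resting node $i$ and a moving node $j$ with $\gamma_{ij}>0$. The point $\bar X_i$ is an equilibrium of $F_i$. Put $m=\min\{\ord(X_i-\bar X_i),\nu\}\ge1$, and let $u$ be the reduction of $\sigma^{-m}(X_i-\bar X_i)$. Then $u$ solves Equation~\eqref{variational} in the resting case.

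If $m<\nu$, then $g=0$ and $u\ne0$, contrary to Lemma~\ref{lem:linear}(a). If $m=\nu$, then $g=\sum_l\gamma_{il}(\bar y_l-\bar y_i)$. The weights are nonnegative, so the variable $\bar y_j$ has a positive coefficient in $g$, contrary to Lemma~\ref{lem:linear}(b). Hence $\pi=\{\Cl_1,\dots,\Cl_n\}$ is a partition of all the nodes. We write $r(i)$ for the representative of the class of $i$.

\medskip\noindent
\textbf{Step 3.} We describe how to remove infinitesimal phase lags.

For $\delta\in\sigma\C[\sigma]$, the series $T_\delta=\sum_{k\ge0}\delta^k\partial^k/k!$ converges on $\OO$. It defines a ring automorphism that fixes $\C[\sigma]$ and commutes with $\partial$, and $T_\delta T_{\delta'}=T_{\delta+\delta'}$. Given lags $\delta_i\in\sigma\C[\sigma]$ that vanish at the representatives, define
\[
\tilde X_i=T_{-\delta_i}X_i,\qquad U_i=\tilde X_i-X_{r(i)},\qquad
H_i=\sum_j\gamma_{ij}\left(T_{\delta_j-\delta_i}\tilde y_j-\tilde y_i\right).
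\]
Applying $T_{-\delta_i}$ to the equation of node $i$ and subtracting the equation of node $r(i)$, we get
\[
\dot U_i=F_i(X_{r(i)}+U_i)-F_i(X_{r(i)})+\sigma^\nu\left(H_i-H_{r(i)}\right)\ev .
\]
Suppose that all $U_i$ and all $\sigma^\nu(H_i-H_{r(i)})$ are divisible by $\sigma^m$, where $m\ge1$. Then the reduction $u_i$ of $\sigma^{-m}U_i$ solves Equation~\eqref{variational} in the moving case, with $Y=\bar y_i$ and forcing
\begin{equation}\label{forcing}
g_i=\overline{\sigma^{\nu-m}\left(H_i-H_{r(i)}\right)} .
\end{equation}
If every $g_i$ vanishes, Lemma~\ref{lem:linear}(a) gives $u_i=c_i\,\partial\bar X_i$ with $c_i\in\C$, and $c_i=0$ at the representatives. Replacing $\delta_i$ by $\delta_i+c_i\sigma^m$ then makes every $U_i$ divisible by $\sigma^{m+1}$. We call this the \emph{correction at order $m$}.

\medskip\noindent
\textbf{Step 4.} We prove that $\pi$ is CIE.

Start with all $\delta_i=0$ and $m=1$. For $m<\nu$ the forcing \eqref{forcing} vanishes, so successive corrections bring us to $m=\nu$. At that order,
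\[
g_i=\sum_{s=1}^n\left(\eta_{is}-\eta_{r(i)s}\right)\left(\bar y_{i_s}-\bar y_i\right).
\]
By Lemma~\ref{lem:linear}(b), $\eta_{is}=\eta_{r(i)s}$ whenever $i\notin\Cl_s$. Since types agree within classes, $\pi$ is CIE.

\medskip\noindent
\textbf{Step 5.} We prove that $X_i=X_{r(i)}$ in $\OO$ for every $i$.

Suppose not, and let $\ell=\min_i\ord(X_i-X_{r(i)})$, so that $1\le\ell<\infty$. Start again with all $\delta_i=0$, now at order $m=\ell$. As long as all lags are divisible by $\sigma^\ell$,
\[
H_i\equiv H_i^0:=\sum_s\eta_{is}\left(y_{i_s}-y_{r(i)}\right)\pmod{\sigma^\ell}.
\]
By Step 4, $H_i^0=H_{r(i)}^0$. The forcing therefore vanishes for $m<\ell+\nu$, and successive corrections bring us to $m=\ell+\nu$, with all lags divisible by $\sigma^\ell$.

Let $\theta_i$ be the coefficient of $\sigma^\ell$ in $\delta_i$. Since
\[
X_i=T_{\delta_i}\tilde X_i\equiv X_{r(i)}+\theta_i\sigma^\ell\dot X_{r(i)}\pmod{\sigma^{\ell+1}},
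\]
the definition of $\ell$ shows that $\theta\ne0$. In the same way,
\[
H_i\equiv H_i^0+\sigma^\ell\sum_s\kappa_{is}\,\dot y_{i_s}\pmod{\sigma^{\ell+1}},
\qquad \kappa_{is}=\sum_{j\in\Cl_s}\gamma_{ij}(\theta_j-\theta_i).
\]
The forcing at order $\ell+\nu$ is thus $g_i=\sum_s(\kappa_{is}-\kappa_{r(i)s})\,\partial\bar y_{i_s}$. By Lemma~\ref{lem:linear}(c), $\kappa_{is}=\kappa_{r(i)s}$ for every $s$, including the class of $i$. Summing over $s$ gives $\Lap\theta\in E_\pi$.

The space $E_\pi$ is preserved by $\Lap$ and contains the constant vectors. By strong connectivity and the Perron--Frobenius theorem, $0$ is an algebraically simple eigenvalue of $\Lap$. Hence $\Lap$ is invertible on $\C^N/E_\pi$, and so $\theta\in E_\pi$. But $\theta$ vanishes at the representatives, so $\theta=0$, a contradiction.

We conclude that $\Z\subset\Sy_\pi\times\C$. Both sets are irreducible, and by Equation~\eqref{dim} they have the same dimension. Hence they are equal. \qed

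\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:main}}

For a finite set $\mathcal P\subset\K[X,\gamma]$, let $\Z(\mathcal P)$ be the common zero set of all $\partial^mP$ with $P\in\mathcal P$ and $m\ge0$. It has finitely many irreducible components. These are invariant by Proposition~\ref{prop:seid}, and they are defined over the algebraic closure of $\K$. Let $\Gamma(\mathcal P)$ be the set of values of $\gamma$ on those components on which $\gamma$ is constant. This is a finite set of numbers algebraic over $\K$.

Suppose that $\gamma\notin\Gamma(\mathcal P)$ and that $\mathcal P$ vanishes along a nonconstant solution. The solution lies in $\Z(\mathcal P)$ and, being analytic, in a single component. Theorem~\ref{thm:var} then shows:
\begin{itemize}
\item[$(*)$] there is a CIE partition $\pi'$ such that the solution lies in $\Sy_{\pi'}$ and $\mathcal P$ vanishes on $\Sy_{\pi'}\times\C$.
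\end{itemize}

(a) For each partition $\pi$, let $\mathcal P_\pi$ consist of the differences $y_i-y_j$ within its clusters. Let $\Gamma$ be the union of all the sets $\Gamma(\mathcal P_\pi)$ and $\Gamma(\{\partial y_i\})$. Apply $(*)$ with $\mathcal P=\mathcal P_\pi$ to a solution with pattern $\pi$. Each of $\pi$ and $\pi'$ refines the other, so $\pi=\pi'$. Also, the polynomial $\partial y_i$ contains the term $-z_i$, and so vanishes identically on no $\Sy_{\pi'}\times\C$. By $(*)$, the voltage $y_i$ is not constant.

(b) For a CIE partition $\pi$ and an integer $D\ge1$, choose one node in each cluster. Let $W_{\pi,D}\in\K[X,\gamma]$ be the Wronskian, with respect to $\partial$, of the monomials of degree at most $D$ in the states of these nodes. At $\gamma=0$ it is a nonzero polynomial in those states, by Proposition~\ref{prop:diff} and Lemma~\ref{lem:darboux}(a). So it does not vanish identically on $\Sy_\pi\times\C$.

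Let $\Gamma'$ be the union of $\Gamma$ and all the sets $\Gamma(\mathcal P_\pi\cup\{W_{\pi,D}\})$. A polynomial relation of degree at most $D$ among the chosen states would make $W_{\pi,D}$ vanish along the solution. In $(*)$ we again have $\pi'=\pi$, which is a contradiction. \qed

\section{Network Reduction and Identification}
\label{sec:reduction}

For a CIE partition $\pi$, the \emph{quotient network} $\G/\pi$ has the clusters as nodes, with their types and with the weights $\eta_{\Cl_r\Cl_s}$, $r\ne s$. Its equations are the restriction of Equation~\eqref{FN} to $\Sy_\pi$ \cite{ADDL}. By Theorem~\ref{thm:main}(b), for $\gamma\notin\Gamma'$ no polynomial constraint reduces a nonconstant solution further than the quotient by its pattern. We now show that this quotient is determined by any one of its voltages. Isomorphisms of networks are understood to preserve types and weights.

\begin{corollary}\label{cor:ident}
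Let $\G$ and $\G'$ be strongly connected networks, possibly of different sizes, whose types taken together are nondegenerate. The following holds for all $\gamma$ outside a finite set of numbers algebraic over the data of the two networks. Let $X$ and $X'$ be nonconstant solutions on $\G$ and $\G'$ with coupling strength $\gamma$ and patterns $\pi$ and $\pi'$. If $y_i=y'_j$ on an open time interval for one pair of nodes $i,j$, then there is an isomorphism $f:\G/\pi\to\G'/\pi'$ with $X_{\Cl}=X'_{f(\Cl)}$ on that interval for every cluster $\Cl$.
\end{corollary}

\begin{proof}
Join $\G$ and $\G'$ by an undirected edge of weight $1$ between $i$ and $j$. The joined network satisfies Assumption~\ref{ass}. Exclude its set $\Gamma$, for each of the finitely many pairs $i,j$. The new edge carries no current, so $(X,X')$ is a solution on the joined network. By Theorem~\ref{thm:main}(a), its pattern is CIE and the states agree within each cluster.

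The new edge lies inside one cluster, and that cluster meets both networks. Suppose that a cluster $\Cl_r$ meets both networks and $\eta_{\Cl_r\Cl_s}>0$. Every node of $\Cl_r$ then receives an old edge from $\Cl_s$, so $\Cl_s$ meets both networks as well. By strong connectivity, every cluster does. Matching the two parts of each cluster gives $f$.
\end{proof}

For example, fix a transcendental $\gamma$. Among all strongly connected networks with rational data, $0<b_i,\epsilon_i\le1$ and $I_i>0$, an arbitrarily short exact record of one nonconstant voltage determines the quotient network and its state.

As in \cite{GRW2}, a phase relation can be regarded as synchrony between two copies of a network.

\begin{corollary}\label{cor:phase}
Under Assumption~\ref{ass}, the following holds for all but finitely many $\gamma$. Let $X$ be a nonconstant solution on $[0,\infty)$ with pattern $\pi$. Suppose that $y_i(t+\tau)\equiv y_j(t)$ for some $\tau>0$ and some nodes $i,j$, possibly equal. Then $\G/\pi$ has an automorphism $f$ with
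\[
X_{\Cl}(t+\tau)=X_{f(\Cl)}(t)\qquad\text{for every cluster }\Cl .
\]
In particular, the entire solution has period $k\tau$, where $k$ is the order of $f$.
\end{corollary}

\begin{proof}
By analyticity, $X(\cdot+\tau)$ and $X$ have the same pattern. Apply Corollary~\ref{cor:ident} to these two solutions.
\end{proof}

Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:phase} are the diffusive forms of the conclusions of the rigid synchrony, full oscillation and rigid phase conjectures. Under Assumption~\ref{ass} and for nonexceptional $\gamma$, they hold for the FN equations themselves, with no rigidity hypothesis on the solution.

\section{Application to asymptotic cluster synchronization}
\label{sec:application}

We now take $\gamma>0$ and consider real solutions. They are bounded for $t\ge0$, since
\[
\frac{d}{dt}\,\frac12\sum_i\left(y_i^2+\frac{z_i^2}{\epsilon_i}\right)\le-\frac13\sum_iy_i^4-\sum_ib_iz_i^2+C\left(1+\|y\|_2^2\right).
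\]
There are only finitely many equilibria, because the equilibrium equations express each $y_i^3$ as an affine function of $y$. We say that a solution \emph{comes to rest} if it converges to an equilibrium.

\begin{corollary}\label{cor:asym}
Let Assumption~\ref{ass} hold, let $\gamma\notin\Gamma$ be positive, and let $\pi$ be any partition. Suppose that one real solution that does not come to rest satisfies $y_i(t)-y_j(t)\to0$ within each cluster of $\pi$. Then $\pi$ refines a CIE partition. If, in addition, any two nodes $i,j$ in different clusters either have different types or satisfy
\[
\liminf_{t\to\infty}\ \max_{t\le s\le t+1}|y_i(s)-y_j(s)|>0,
\]
then $\pi$ itself is CIE.
\end{corollary}

\begin{proof}
The $\omega$-limit set is compact, connected and invariant. It is not a single equilibrium, and the equilibria are finite in number, so it contains a nonconstant solution. The pattern of this solution is refined by $\pi$, and it is CIE by Theorem~\ref{thm:main}(a). Under the additional hypothesis, this pattern cannot merge two clusters of $\pi$.
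\end{proof}

In particular, suppose that the clusters are the classes of neurons of equal type. Then, under the hypotheses of Corollary~\ref{cor:asym}, cluster synchronization of a single persistently active solution already forces the condition assumed in \cite{ADDL}.

Contraction supplies the opposite implication. There is a coarsest CIE partition $\pi^*$, because $E_{\pi\vee\pi'}=E_\pi\cap E_{\pi'}$ shows that the join of two CIE partitions is CIE. For an undirected graph, let $\lambda^\perp$ be the smallest eigenvalue of $\Lap$ on the orthogonal complement of $E_{\pi^*}$. Set $\lambda^\perp=\infty$ if this complement is zero.

\begin{corollary}\label{cor:iff}
Let $\G$ be undirected, let Assumption~\ref{ass} hold, and let $\gamma>1/\lambda^\perp$ with $\gamma\notin\Gamma$. Along every real solution that does not come to rest,
\[
y_i(t)-y_j(t)\to0\quad\Longleftrightarrow\quad i\text{ and }j\text{ belong to the same cluster of }\pi^* .
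\]
\end{corollary}

\begin{proof}
The forward implication follows from Corollary~\ref{cor:asym}. For the converse we use the quadratic estimate of \cite{ADDL}, with a weight that depends on the cluster. Obtain $u$ and $v$ from $y$ and $z$ by subtracting the means over the clusters of $\pi^*$. Since the cube is increasing, $\sum_iu_iy_i^3\ge0$. Since $\Lap$ is symmetric and preserves $E_{\pi^*}$, we have $u^T\Lap y=u^T\Lap u$. Therefore
\[
\frac{d}{dt}\,\frac12\sum_i\left(u_i^2+\frac{v_i^2}{\epsilon_i}\right)\le\left(1-\gamma\lambda^\perp\right)\|u\|_2^2-\sum_ib_iv_i^2 ,
\]
and $(u,v)$ tends to zero exponentially.
\end{proof}

\subsection{Examples}

\begin{example}
Consider an undirected path of any length with positive weights and nondegenerate types. Suppose that the first neuron has a type that no other neuron shares. In a CIE partition this node is a cluster by itself. So is its only neighbor, and by induction so is every node. For all but finitely many $\gamma>0$, no two neurons synchronize along a solution that does not come to rest, even if all the neurons after the first are identical. The network has no nontrivial automorphism, so by Corollary~\ref{cor:ident}, again with finitely many exceptional $\gamma$, the voltage of any one neuron determines a nonconstant solution uniquely.
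\end{example}

\begin{example}\label{ex:mirror}
Condition (N3) cannot be dropped. The mechanism is the anti-synchrony studied in \cite{NeSS,NiSS}. Take six nodes with unit weights on the edges $\{1,2\}$ and $\{1,3\}$ and on the cycle $3,4,5,6$. The vector $\phi=(1,-1,1,0,-1,0)^T$ satisfies $\Lap\phi=2\phi$. Give every neuron the type $(\epsilon,b,I)=(0.08,\,0.5,\,0)$. Then $X_i=\phi_i\,(y,z)^T$ is a solution whenever
\begin{equation}\label{planar}
\dot y=\alpha y-\frac{y^3}{3}-z,\qquad\dot z=0.08\,(y-0.5z),
\end{equation}
with $\alpha=1-2\gamma$. For $0.04<\alpha<1$, the solutions of Equation~\eqref{planar} are bounded in forward time, and its only real equilibrium is repelling. By the Poincar\'e--Bendixson theorem it has a periodic orbit. Thus, for every $\gamma\in(0,0.48)$, the network has a periodic solution with pattern $\{1,3\},\{2,5\},\{4,6\}$. This pattern is not CIE, since node $1$ has a neighbor in $\{2,5\}$ and node $3$ has none.
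\end{example}

\begin{example}\label{ex:exceptional}
The set $\Gamma$ can contain positive numbers. In the previous network, set $I_1=\dots=I_6=0.3$. Add a seventh neuron of type $(0.08,\,0.5,\,-13.8)$, joined to each of the others by an edge of weight $1$. Assumption~\ref{ass} now holds. At $\gamma=0.1$, put
\[
X_7=(-3,-6)^T,\qquad X_i=\phi_i\,(y,z)^T\quad(1\le i\le6),
\]
where $(y,z)$ is a periodic solution of Equation~\eqref{planar} with $\alpha=1-3\gamma=0.7$. In the first six equations, the term $\gamma y_7$ cancels the input $0.3$. The seventh neuron stays at rest, because $\sum_i\phi_i=0$ and
\[
\dot y_7=-3+9+6-13.8+0.1\cdot18=0 .
\]
So this is a periodic solution. The oscillating neurons $1$ and $3$ are synchronized although their inputs are inequivalent, and three neurons are constant. By Theorem~\ref{thm:main}, each of these two phenomena can occur along a nonconstant solution of this network for only finitely many $\gamma$.
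\end{example}

\section{Conclusion}

For strongly connected FN networks with nondegenerate parameters, cluster-input-equivalence is necessary for nonstationary synchrony at all but finitely many coupling strengths. Outside a countable set of strengths, it accounts for every algebraic relation along a nonconstant solution. For undirected graphs with strong, nonexceptional coupling, this turns the contraction argument of \cite{ADDL} into an exact description of which persistently active neurons synchronize. Example~\ref{ex:exceptional} shows that the finite exceptional set is a real feature of the model. Two questions remain open: how to locate the exceptional values from the graph, and whether Lemmas~\ref{lem:ball}, \ref{lem:indep} and~\ref{lem:linear}, which carry the information about the neuron used in the proof of Theorem~\ref{thm:var}, have analogues for bursting or conductance-based models.

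\end{document}
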